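# Oxpecker: Rate-Optimal Causal Temporal Graph Learning with Non-Monotone Effects and Log-Concave History-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional causal models such as Rhino identify instantaneous effects in time series whose noise depends on the past. Identifiability does not say how long the series must be. We determine this length up to a constant factor, for a fixed number of variables and lags.

The mechanisms are bounded and $\beta$-Hölder, with at most $k\ge1$ instantaneous and $m\ge1$ lagged parents. The noise is centred, light-tailed and locally strongly log-concave. Its density is $s$-Hölder in the history and $\gamma$-Hölder in its own argument. Every edge has strength at least $\delta$, where the strength of an instantaneous edge is the distance of its mechanism from monotonicity. Put $\kappa=\max\{(k+m)/\beta,\ m/s+1/\gamma\}$. If $\gamma\ge2+\kappa/2$, one trajectory of length $O(\delta^{-2-\kappa/2})$ suffices to recover the whole directed graph. If there are more than $k+m$ variables and the constant in the noise bounds is large enough, this length is needed merely to decide whether the graph has an edge.

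Within this class, noise that is as smooth as the mechanisms costs no more than i.i.d. Gaussian noise. Without a bound on how fast the noise varies with the history, no sample size orients an edge uniformly better than a coin toss.

## 1 Introduction

Causal questions in climate science, finance and medicine often have to be answered from one recorded time series. The relations in such a series are non-linear, some act faster than the sampling interval, and the distribution of the shocks changes with recent events.

Rhino (Gong et al., 2022) accommodates all three features. Its identifiability proof freezes the history and applies a theorem for static data to the conditional distribution that remains. This is what allows the history to enter so flexibly. But a continuous history never occurs twice, so the proof gives no indication of what a finite series reveals. Gong et al. motivate functional models partly by the hardness of conditional independence testing (Shah & Peters, 2020), and it has been unclear whether these models escape it.

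The question we address is therefore how long a series must be for its graph to be learnable, and how much of that length is due to history-dependent noise. To our knowledge, the optimal sample size is unknown even for a static nonparametric additive noise model with two variables.

There are two obstacles. First, identifiability proofs differentiate the log-density three times, which gives no direct bound on the distance between models with opposite edges. Second, comparing fitted likelihoods is only guaranteed to work once that distance exceeds the fitting error. We show that the graph can be found polynomially earlier.

Our contributions are:

- **Stable identifiability.** For bounded mechanisms and locally strongly log-concave noise, the Hellinger distance to any competing model with log-concave noise that misses a true edge is at least linear in the edge strength (Theorem 1).
- **The optimal sample size.** For the smooth class of Section 3.1, with $\gamma\ge2+\kappa/2$, an estimator that we call Oxpecker recovers the graph from $O(\delta^{-2-\kappa/2})$ observations (Theorem 2). A matching lower bound (Theorem 3) shows when history-dependent noise raises the cost (Corollary 1).
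- **Limits outside the class.** Without quantitative regularity in the history, the direction of an edge is identifiable but not uniformly learnable (Theorem 4). Without log-concavity, it can require order $\delta^{-4}$ observations (Proposition 1).

## 2 Background

**Temporal structural equation models.** Let $X_t\in\mathbb R^D$ and $H_t=(X_{t-1},\dots,X_{t-K})$. A temporal graph gives each node $i$ instantaneous parents $\mathrm{Pa}^i(t)$ among the coordinates of $X_t$, and lagged parents $\mathrm{Pa}^i(<t)$ among those of $H_t$. The instantaneous edges are acyclic. A *Rhino model* is

$$X_t^i=f_i\big(\mathrm{Pa}^i(<t),\mathrm{Pa}^i(t)\big)+N_t^i, \tag{1}$$

where, given the past, the $N_t^i$ are independent with densities $q_i(\cdot\mid \mathrm{Pa}^i(<t))$. We write $\ell_i(e,h)=\log q_i(e\mid h)$, and primes on such functions denote derivatives in $e$. The transition density is $p(x\mid h)=\prod_i p_i$, with $p_i=q_i(x_i-f_i\mid h)$.

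**Structural identifiability.** Besides regularity and the usual causal assumptions, Theorem 1 of Gong et al. (2022) uses two conditions taken from Zhang & Hyvärinen (2009). Each $f_i$ is non-invertible in each instantaneous parent, and $\ell_i''$ vanishes only at isolated points. We use quantitative and stronger forms of both.

**Testing versus estimation.** Estimating a $\beta$-Hölder function of $d$ variables to $L^2$ accuracy $\delta$ takes order $\delta^{-2-d/\beta}$ observations (Stone, 1982). In the Gaussian white noise model, testing whether it is zero or has norm at least $\delta$ takes only $\delta^{-2-d/(2\beta)}$ (Ingster & Suslina, 2003). We will attain the second exponent, although both of our hypotheses are non-linear and infinite-dimensional.

## 3 Oxpecker: Graph recovery with history-dependent noise

Section 3.1 defines the model class, and Section 3.2 outlines the estimator.

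### 3.1 Model formulation

Fix integers $D\ge2$, $K,k\ge1$, $m\ge0$, and reals $\beta,s,B>0$, $\gamma>2$, $M>1$. Constants $c,C>0$ depend only on these parameters unless stated otherwise. The Hölder norm $\|\cdot\|_\beta$ bounds all derivatives of order less than $\beta$, including the function itself, and the Hölder constants of exponent $\beta+1-\lceil\beta\rceil$ of the highest ones.

**Assumption 1 (Degrees).** Each node has at most $k$ instantaneous and $m$ lagged parents.

**Assumption 2 (Mechanisms).** $\|f_i\|_\beta\le B$.

**Assumption 3 (Noise regularity).** Each $q_i(\cdot\mid h)$ has mean zero and $\int \exp(|e|/M)\,q_i(e\mid h)\,de\le M$. Moreover, $\|q_i(\cdot\mid h)\|_\gamma\le M$ and $\|q_i(e\mid\cdot)\|_s\le M$ for all $h$ and $e$.

**Assumption 4 (Local log-concavity).** For all $h$ and all $e\in E=[-3B-3,3B+3]$, we have $q_i\ge1/M$ and $\ell_i''\le-1/M$.

We measure edges on *the cube*, where every coordinate lies in $[-1,1]$. Any other fixed cube can be handled by rescaling. Unmarked norms are Lebesgue $L^2$ norms.

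**Definition 1 (Edge strength).** Let $y$ be a parent of node $i$, and let $w$ denote its other parents.

- If $y$ is instantaneous, the strength of the edge is
$$\Big(\int \operatorname{dist}\big(f_i(\cdot,w),\mathrm{Mon}\big)^2\,dw\Big)^{1/2},$$
where $\mathrm{Mon}\subset L^2[-1,1]$ consists of the non-decreasing and the non-increasing functions.
- If $y$ is lagged, the strength is the $L^2$ distance of $\log p_i(x\mid y,w)$ from the functions $a(y,w)+b(x,w)$.

A lagged edge may act through the mechanism, the noise, or both. Let $\mathcal M(\delta)$ be the class of models that satisfy Assumptions 1–4 and whose edges all have strength at least $\delta$. We assume neither faithfulness nor a likelihood gap. Define

$$\kappa_f=\frac{k+m}{\beta},\qquad \kappa_q=\frac ms+\frac1\gamma,\qquad \kappa=\max\{\kappa_f,\kappa_q\}.$$

### 3.2 Pairwise tests for Oxpecker

Oxpecker first fits pilot mechanisms and noise densities for every candidate graph on part of the series. It then considers each ordered pair $(G^0,G^1)$ such that $G^1$ has an edge missing from $G^0$, and uses the rest of the series to test whether $G^1$ *beats* $G^0$.

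If the two fitted densities differ substantially, a direct comparison decides. Otherwise, Oxpecker applies a linear operator that removes, to first order, the fitting errors that could occur if $G^0$ were true. It then measures the size of what remains, looking only in directions that $G^1$ could generate.

The output is an unbeaten graph with the fewest edges, or an arbitrary graph if all are beaten. Appendix B gives the full construction. It uses the class parameters, but not $\delta$.

## 4 Theoretical Considerations

We first make identifiability quantitative, then derive the sample complexity, and finally examine the assumptions.

### 4.1 Stable structural identifiability

**Theorem 1 (Stability).** Let $p$ be the transition density of a Rhino model with $|f_i|\le B$ and $q_i\le M$ that satisfies Assumption 4. Let $\tilde p$ come from a Rhino model that either satisfies these same three conditions or has positive log-concave noise densities. Suppose that all edges of the first model have strength at least $\delta$, and that one of them is missing from the second. Then

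$$\int_{[-1,1]^{DK}}\int_{\mathbb R^D}\Big(\sqrt{p(x\mid h)}-\sqrt{\tilde p(x\mid h)}\Big)^2dx\,dh\ \ge\ c\,\delta^2,$$

where $c$ depends only on $D,K,M$. If an instantaneous edge is missing, only the instantaneous edges need strength $\delta$.

*Sketch of proof.* Consider an edge $x\to y$ and two values $y_1<y_2$. The function $x\mapsto\log p(x,y_2)-\log p(x,y_1)$ is an increasing transform of the mechanism, with slope bounded below. If instead $y\to x$ with log-concave noise, the same function is monotone. The two models must therefore differ by a multiple of the distance from monotonicity. Removing common sinks reduces the multivariate case to this comparison. See Appendix A. ∎

### 4.2 Sample complexity

**Theorem 2 (Upper bound).** Suppose $\gamma\ge2+\kappa/2$, and let $\alpha\in(0,1)$. There is a constant $C_\alpha$ with the following property. If $0<\delta\le1$ and $T\ge C_\alpha\delta^{-2-\kappa/2}$, then Oxpecker, tuned to $\alpha$, recovers the graph from $X_1,\dots,X_T$ with probability at least $1-\alpha$. This holds for every model in $\mathcal M(\delta)$ and every initial distribution.

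*Sketch of proof.* Put $\varepsilon=T^{-2/(4+\kappa)}$. Appendix B has three main steps.

**Remove the fitting error.** The pilots have error about $T^{-1/(2+\kappa)}$, which can be much larger than $\delta$. If $G^0$ is true, the operator reduces this error to $O(\varepsilon)$.

**Preserve the signal.** If $G^1$ is true, whatever the operator removes can be absorbed into another competitor with log-concave noise. The stability bound applies to that competitor, so a signal of size $c\delta-C\varepsilon$ survives.

**Measure the signal.** Up to an error $O(\varepsilon)$, the signal lies in a known space of dimension $J=O(\varepsilon^{-\kappa})$. A quadratic statistic on this space has noise level $\sqrt J/T=O(\varepsilon^2)$. ∎

**Theorem 3 (Lower bound).** Suppose $D\ge k+m+1$ and $M\ge M_0$, where $M_0$ depends on the other class parameters. There is $c>0$ such that the following hold for stationary series and all small $\delta$.

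1. If $T\le c\delta^{-2-\kappa_f/2}$, every rule for deciding whether the graph is empty errs with probability at least $0.4$ on some model in $\mathcal M(\delta)$. So does every rule for orienting an instantaneous edge known to join nodes 1 and 2. Both claims hold already for i.i.d. Gaussian noise with variances in $[1/2,1]$.
2. If $m\ge1$ and $T\le c\delta^{-2-\kappa_q/2}$, every rule for deciding whether the graph is empty errs with probability at least $0.4$ on some model in $\mathcal M(\delta)$.

The proof is in Appendix C. Let $T^*(\delta)$ be the shortest stationary series from which some estimator recovers the graph with probability at least $3/4$ throughout $\mathcal M(\delta)$. Theorems 2 and 3 give the main result.

**Corollary 1 (Sample complexity of Rhino).** Suppose $\gamma\ge2+\kappa/2$, $D\ge k+m+1$ and $M\ge M_0$. If $m=0$, suppose also $\gamma\ge\beta$. Then, as $\delta\to0$,

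$$T^*(\delta)\asymp\delta^{-2-\kappa/2}.$$

Under these conditions, three consequences follow.

- Recovering the entire directed graph costs only a constant factor more than detecting that it has an edge.
- History-dependent noise leaves the rate unchanged exactly when $\kappa_q\le\kappa_f$, for example when $s,\gamma\ge\beta$. Indeed, the Gaussian subclass in Theorem 3 has complexity $\delta^{-2-\kappa_f/2}$, because Theorem 2 applies to it with $s$ and $\gamma$ arbitrarily large.
- When $\kappa_q\le\kappa_f$, the graph is learnable polynomially earlier than the mechanisms, which need order $\delta^{-2-\kappa_f}$ observations to be estimated to accuracy $\delta$.

The case $m=0$ gives the rate $\delta^{-2-k/(2\beta)}$ for static additive noise models in our class.

### 4.3 Role of the assumptions

Theorem 1 uses no smoothness in the history. Learning does require some.

**Theorem 4 (Identifiable but not uniformly learnable).** Let $D=3$ and $K=1$. There are $B,M$ and a smooth function $f$, non-monotone on $[-1,1]$ and with $|f|\le B$, for which the following holds. Consider the models

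$$X_t^1=N_t^1,\qquad X_t^2=f(X_t^1)+N_t^2,\qquad X_t^3=N_t^3,$$

whose noise densities are $C^\infty$ in $(e,h)$, are bounded by $M$, and satisfy Assumption 4. The noise need not be centred. Consider also their mirror images, with nodes 1 and 2 exchanged. For every $T$, every rule for deciding the direction of the instantaneous edge has worst-case error probability at least $1/2$.

Here the mechanism is known, and Theorem 1 separates the two families by a fixed distance.

**Proposition 1 (Log-concavity matters).** Replace $\ell_i''\le-1/M$ in Assumption 4 by the requirement that $\ell_i''$ have isolated zeros. For large $M$ and small $\delta$, orienting an edge of strength $\delta$ with worst-case error below $0.4$ then requires $T\ge c\delta^{-4}$.

Thus Theorem 2 fails under the original curvature condition of Rhino whenever $\kappa<4$. Both results are proved in Appendix D.

## 5 Related Work

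The closest work falls into three groups.

The first concerns identifiability. It includes additive noise models (Hoyer et al., 2008; Peters et al., 2014), post-nonlinear models (Zhang & Hyvärinen, 2009) and their temporal versions (Peters et al., 2013; Gong et al., 2022). Recent extensions cover latent regimes (Hulsman et al., 2026) and latent states (Yamada et al., 2026). These are statements about population distributions. Our stability proof removes sinks as in Peters et al. (2014), and uses the classical link between log-concavity and monotone likelihood ratios (Karlin, 1968). Rolland et al. (2022) also recognise sinks from the log-density, through its Hessian.

The second gives statistical guarantees. Kpotufe et al. (2014) and Bühlmann et al. (2014) prove consistency for additive noise methods. Gao et al. (2020) bound the sample size for nonparametric models under a condition on residual variances. Gao et al. (2022) obtain optimal bounds for linear Gaussian models with equal variances, and Rathod et al. (2026) study linear models with temporal heterogeneity. Corollary 1 has matching bounds with both the mechanisms and the noise nonparametric.

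The third concerns nonparametric testing. Neykov et al. (2021) derive minimax rates for conditional independence tests, which cannot distinguish Markov equivalent graphs. Theorem 4 adapts the idea of Shah & Peters (2020) of hiding a variable in the fine structure of the conditioning variable. Our estimator draws on Scheffé tournaments (Devroye & Lugosi, 2001) and on quadratic statistics built around pilot fits (Bickel & Ritov, 1988; Robins et al., 2008). The lower bounds use Ingster's mixture method, with moment matching as in Wang et al. (2008).

## 6 Conclusion

We determined the sample complexity of graph recovery for smooth Rhino models with non-monotone instantaneous effects and locally log-concave noise, provided $\gamma\ge2+\kappa/2$. It equals the complexity of detecting an edge.

Several questions remain. Our constants may grow exponentially with $D$ and $K$, and Oxpecker enumerates graphs. We do not know whether the condition on $\gamma$ is necessary. Finally, when $\kappa_q>\kappa_f$ the lower bound comes from lagged edges, so the instantaneous graph alone might be learnable faster.

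## 7 Reproducibility Statement

All results are theoretical. The assumptions are in Section 3.1 and in the theorem statements, and the proofs are in Appendices A–D. They use only standard concentration, mixing and approximation inequalities, which are named where they are applied.

## A Stable Structural Identifiability

We first locate two variables on which two graphs disagree, and then bound the distance between the models using those variables. Throughout, "child" means instantaneous child.

### A.1 A witness for two graphs

Call a set $V$ of nodes *ancestral* if it contains the instantaneous parents of its members. The log-density of $X_t^V$ given $H_t$ is then $L_V=\sum_{j\in V}\log p_j$.

**Lemma 1.** Fix an edge of $G^1$ that is missing from $G^0$. There are a set $V$ ancestral in both graphs, a node $i\in V$ with no $G^0$-child in $V$, and a coordinate $y$ of $(X_t^V,H_t)$, such that one of the following holds.

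- **Type A.** $y=X_t^j$ for a $G^1$-child $j$ of $i$, and $i,j$ have no common $G^1$-child in $V$.
- **Type B.** Node $i$ has no $G^1$-child in $V$, and $y\to X_t^i$ is the fixed missing edge.

*Proof.* Number the nodes in a topological order of $G^0$. Suppose some node has a $G^1$-child with a smaller number. Let $i$ be the largest such node, and put $V=\{1,\dots,i\}$. No node outside $V$ has a child in $V$ in either graph. Among the $G^1$-children of $i$ in $V$, let $j$ be the last in a topological order of $G^1$. A common child in $V$ would come later still, so Type A holds.

Otherwise the numbering is topological for both graphs. Let $i$ be the head of the fixed edge, and put $V=\{1,\dots,i\}$. Then Type B holds. ∎

Write $x$ for $X_t^i$, and $w$ for the coordinates other than $x$ and $y$. Define a class $\mathcal N$ of measurable functions $\tilde L$ on the cube as follows.

- For Type A, $x\mapsto\tilde L(x,y_2,w)-\tilde L(x,y_1,w)$ is monotone for all $y_1,y_2,w$.
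- For Type B, $\tilde L=a(y,w)+b(x,w)$.

Both classes are closed under adding functions of $(y,w)$. Increments of a concave function are monotone, so the Type A class contains every function

$$a(y,w)+\tilde\ell\big(x-\psi(y,w),w\big) \tag{2}$$

for which $\tilde\ell(\cdot,w)$ is concave on an interval containing the arguments.

### A.2 Distance from the competing class

**Lemma 2.** Let the model have graph $G^1$ and satisfy $|f_j|\le B$, $q_j\le M$ and Assumption 4. If the edge between $x$ and $y$ has strength at least $\delta$, then on the cube

$$\big\|\min\{1,|L_V-\tilde L|\}\big\|\ge c\delta\qquad\text{for all }\tilde L\in\mathcal N.$$

*Proof.* Put $R=\min\{1,|L_V-\tilde L|\}$.

**Type A.** Fix $w$, $y_1\in[-1,-1/2]$ and $y_2\in[1/2,1]$. The only term of $L_V$ that involves both $x$ and $y$ is $\log p_j$. Hence

$$L_V(x,y_2,w)-L_V(x,y_1,w)=\Lambda\big(f_j(x,w)\big),$$

where $\Lambda(\theta)=\ell_j(y_2-\theta,h)-\ell_j(y_1-\theta,h)+\text{const}$. On $[-B,B]$ we have $\Lambda'\ge(y_2-y_1)/M\ge1/M$, and the range of $\Lambda$ has length at most $4\log M$.

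Clip $\tilde L(x,y_2,w)-\tilde L(x,y_1,w)$ to this range and apply $\Lambda^{-1}$. The result is a monotone function $g(x)$ with

$$|f_j(x,w)-g(x)|\le C\big(R(x,y_1,w)+R(x,y_2,w)\big).$$

Squaring and integrating over $x$, then over $y_1,y_2,w$, gives $\delta^2\le C\|R\|^2$.

**Type B with $y$ instantaneous.** Exchange the roles of $x$ and $y$ in this argument. The only term of $L_V$ that involves $x$ is $\log p_i$. The corresponding difference of $\tilde L$ is constant in $y$, hence monotone.

**Type B with $y$ lagged.** Now

$$L_V(x_2,y,w)-L_V(x_1,y,w)=\log p_i(x_2\mid y,w)-\log p_i(x_1\mid y,w),$$

which lies in $[-2\log M,2\log M]$. Clip the corresponding difference of $\tilde L$ to this interval, and call it $b(x_1,x_2,w)$. Then

$$\big|\log p_i(x_2\mid y,w)-\log p_i(x_1\mid y,w)-b(x_1,x_2,w)\big|\le C\big(R(x_1,y,w)+R(x_2,y,w)\big).$$

For each $x_1$, the left side has $L^2$ norm at least $\delta$ in $(x_2,y,w)$, by Definition 1. Square and integrate. ∎

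### A.3 Proof of Theorem 1

Apply Lemma 1 with $G^1$ the graph of $p$ and $G^0$ that of $\tilde p$. For Type A, the function $\tilde L_V$ has the form (2). For Type B, it has the form $a(y,w)+b(x,w)$. So $\tilde L_V\in\mathcal N$.

On the cube $e^{L_V}\ge M^{-D}$, and therefore

$$\big|e^{L_V/2}-e^{\tilde L_V/2}\big|\ge c\min\{1,|L_V-\tilde L_V|\}.$$

Lemma 2 gives the claimed bound for the marginals on $V$, and marginalisation cannot increase Hellinger distance. If the fixed missing edge is instantaneous, so is the edge used in Lemma 2. ∎

## B Construction and Analysis of Oxpecker

We prove Theorem 2. By enlarging $C_\alpha$, we may take $T$ large. Set $Q=[-2B-3,2B+3]$ and

$$\varepsilon=T^{-2/(4+\kappa)},\qquad r=\big(T^{-1}\log^4T\big)^{1/(2+\kappa)},\qquad \eta=\varepsilon^{1/\gamma}.$$

Up to logarithms, $r=\varepsilon^{(4+\kappa)/(4+2\kappa)}$. Since $1/\gamma\le2/(4+\kappa)$,

$$\varepsilon\le r,\qquad r/\eta^2\to0,\qquad r^2/\eta=o(\varepsilon). \tag{3}$$

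The second relation uses $(4+\kappa)^2>4(4+2\kappa)$, and the third uses $2/(2+\kappa)>2/(4+\kappa)$.

Fix a smooth kernel $\mathcal K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil$. Write $\mathcal K_b=b^{-1}\mathcal K(\cdot/b)$.

### B.1 Reduction to independent blocks

Order the coordinates by time, and within each time by the causal order. Given its predecessors, each coordinate has a density that is at most $M$, and at least $1/M$ on $Q$. So any $d$ coordinates have a joint density that is at most $M^d$, and at least $M^{-d}$ on $Q^d$. This also holds conditionally on the earlier past.

Thus $(H_t)$ satisfies Doeblin's condition in $K$ steps. It has a stationary density $\mu$, with $M^{-DK}\le\mu\le M^{DK}$ on $Q^{DK}$. From any starting point, its law after $n$ steps is within $Ce^{-cn}$ of $\mu$ in total variation.

Cut the series into six equal parts and keep the second, fourth and sixth. At a cost $o(1)$ in total variation, we may treat them as three independent stationary blocks. At a further cost $o(1)$, windows spaced $\lceil\log^2T\rceil$ apart in the first block are i.i.d. There are order $T/\log^2T$ of these windows.

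The stationary process is $\phi$-mixing with $\phi(n)\le Ce^{-cn}$. Ibragimov's inequality bounds the covariance of variables separated by $n$ steps by $2\phi(n)^{1/2}$ times the product of their $L^2$ norms. So for any square-integrable function $\xi$ of $2K+1$ consecutive observations, the block average satisfies

$$\operatorname{Var}(\bar\xi)\le C\,\mathbb E\xi^2/T. \tag{4}$$

### B.2 Pilot estimates

Let $\mathcal L$ be the set of functions $\lambda$ on $E$ with $\|\lambda\|_\gamma\le C_0$ and $\lambda''\le-1/M$. Choose $C_0$ so that $\mathcal L$ contains every admissible $\ell_i(\cdot,h)$.

**Lemma 3.** For each node $i$ and each candidate parent set, the first block yields estimates that depend only on the candidate arguments and always satisfy $|\hat f_i|\le B$ and $\hat\ell_i(\cdot,h)\in\mathcal L$. With probability $1-o(1)$, uniformly over the class, the estimates for the true parent sets satisfy

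$$|\hat f_i-f_i|\le Cr,\qquad|\hat\ell_i-\ell_i|\le Cr,\qquad|\hat\ell_i'-\ell_i'|\le Cr/\eta \tag{5}$$

whenever the parents lie in $Q$ and the residual lies in $E$.

*Proof.* We use a standard regression bound. Take $n$ i.i.d. pairs $(W,Y)$, where $W$ has a density, possibly defective, between $c$ and $C$ on $Q^d$. Suppose $|\mathbb E[Y\mid W]-g(W)|\le Cr$ with $\|g\|_\nu\le C$. Suppose also that $\mathbb E[|Y|^j\mid W]\le Cj!\,(Cv)^{j-1}$ for all $j\ge1$, where $v\ge1$.

Fit polynomials of degree $\lceil\nu\rceil-1$ by least squares on cells of side of order $r^{1/\nu}$. On a cell of volume $\omega$, let $\mathbf b$ be the vector of rescaled monomials and $g_0$ a Taylor polynomial of $g$. The matrix $(n\omega)^{-1}\sum\mathbf b\mathbf b^\top$ has mean at least $cI$. The vector $(n\omega)^{-1}\sum\mathbf b\,(Y-g_0)$ has mean $O(r)$. By Bernstein's inequality, each entry is within $r$ of its mean, except with probability

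$$2\exp\big(-cnr^{2+d/\nu}/v\big). \tag{6}$$

Outside these events, the fit has uniform error $O(r)$.

Split the i.i.d. windows into two halves, and discard those with a candidate parent outside $Q$. On the first half, regress $X_t^i$ on its candidate parents, with $\nu=\beta$ and $v=1$. Clip the result to $[-B,B]$ to get $\hat f_i$.

Next put $b=r^{1/\gamma}$ and take a grid of mesh $r$ in $E$. For each grid point $e$, use the second half to regress $\mathcal K_b(X_t^i-\hat f_i-e)$ on the candidate lagged parents. For the true parent set, the conditional mean of this response given all parents is $q_i(e\mid h)+O(b^\gamma+r)$. The regression bound applies with $\nu=s$ and $v=1/b$.

In both regressions (6) is at most $2\exp(-c\log^2T)$, so a union bound over cells and grid points applies.

Finally, fix a finite $r$-net of $\mathcal L$ in the uniform norm. For each $h$, let $\hat\ell_i(\cdot,h)$ be the first net element whose exponential minimises the largest discrepancy from the fitted grid values. The functions in $\mathcal L$ are uniformly bounded and Lipschitz, so $|\hat\ell_i-\ell_i|\le Cr$. The Landau–Kolmogorov interpolation inequality gives $|\hat\ell_i'-\ell_i'|\le Cr^{1-1/\gamma}\le Cr/\eta$. ∎

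From now on we condition on the first block and assume (5). For a true parent set, write $u_j=x_j-\hat f_j$. When all coordinates lie in $Q$, Taylor's theorem, (3) and (5) give

$$\log p_j=\ell_j(u_j,h)-(f_j-\hat f_j)\,\hat\ell_j'(u_j,h)+O(\varepsilon). \tag{7}$$

### B.3 Setting up a comparison

Fix graphs $G^1\not\subseteq G^0$ that satisfy Assumption 1, and a witness from Lemma 1. Put $Z=(X_t^V,H_t)$ and $O=H_{t-K}$.

The conditional density $\pi(z\mid o)$ of $Z$ given $O$ is a product of node densities: those of $V$ at time $t$, and those of all nodes at times $t-1,\dots,t-K$. Let $\hat\pi^0$ and $\hat\pi^1$ be the corresponding products of pilot densities for $G^0$ and $G^1$. Write $L=\log\pi$ and $\hat L=\log\hat\pi^0$.

We again call the coordinates $(x,y,w)$, where $w$ now includes $o$. Unless stated otherwise, $\hat f_i$ and $\hat\ell_i$ are the pilots under $G^0$. Put $u=x-\hat f_i(y,w)$. This change of variable preserves Lebesgue measure. For both types of witness,

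$$\hat L=\hat a(y,w)+\hat\ell_i(u,w), \tag{8}$$

and for Type B the function $\hat f_i$ does not depend on $y$.

Let $\Omega$ be the set where $(y,w)$ lies in the cube and $|u|\le B+3$. Define $\Omega_0$ likewise with $|u|\le B+1$. Then $\Omega_0$ contains the cube, and all coordinates of points in $\Omega$ lie in $Q$. On $\Omega$, the three densities lie between $c$ and $C$. If $G^a$ is the true graph, then $|\hat\pi^a-\pi|\le Cr$ on $\Omega$.

For a large constant $C_1$, define

$$\mathsf d=\hat\pi^1-\hat\pi^0,\qquad \mathcal B=\{|\mathsf d|>C_1r\}\cap\Omega,\qquad \Delta^2=\int_{\mathcal B}\mathsf d^2 .$$

The pilots determine $\Delta$, and the choice of test depends on its size.

### B.4 The test when $\Delta>\varepsilon$

Define

$$\zeta(z,o)=(\mathsf d1_{\mathcal B})(z,o)-\int(\mathsf d1_{\mathcal B}\hat\pi^0)(\tilde z,o)\,d\tilde z .$$

Then $\mathbb E\zeta=\int_{\mathcal B}\mathsf d\,(\pi-\hat\pi^0)\,\mu$ and $\mathbb E\zeta^2\le C\Delta^2$. Also $r\int_{\mathcal B}|\mathsf d|\le\Delta^2/C_1$.

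Put $\mu_0=M^{-DK}$. If $C_1$ is large enough, then $\mathbb E\zeta\le\mu_0\Delta^2/4$ when $G^0$ is true, and $\mathbb E\zeta\ge3\mu_0\Delta^2/4$ when $G^1$ is true.

Declare that $G^1$ beats $G^0$ if the average of $\zeta$ over the second block exceeds $\mu_0\Delta^2/2$. By (4) and Chebyshev's inequality, both error probabilities are at most $C/(T\varepsilon^2)=o(1)$.

### B.5 The test when $\Delta\le\varepsilon$

**The operator.** For $g\in L^2(\Omega)$, let $\bar g(u,w)$ be its average over $y$ at fixed $(u,w)$. Let $\Pi$ be the orthogonal projection in the variable $u\in[-B-3,B+3]$ onto $\operatorname{span}\{1,\hat\ell_i'(\cdot,w)\}$ for Type A, and onto the constants for Type B. Define $\Phi:L^2(\Omega)\to L^2(\Omega_0)$ by

$$\Phi g=\begin{cases}(I-\Pi)(g-\bar g)+\bar g-\mathcal K_\eta*\bar g,&\text{Type A},\\ (I-\Pi)(g-\bar g),&\text{Type B},\end{cases}$$

where the convolution is in $u$. This operator has norm at most $C$. It annihilates functions of $(y,w)$ and commutes with multiplication by bounded functions of $w$. Put $F=\Phi(\pi/\hat\pi^0)$.

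**The search space.** With all parents in $Q$, piecewise polynomial interpolation on cells of side $\varepsilon^{1/\beta}$ approximates every admissible mechanism within $C\varepsilon$. The interpolants lie in a space of dimension $O(\varepsilon^{-\kappa_f})$.

Likewise, interpolate an admissible $\ell_j$ in $h$ at scale $\varepsilon^{1/s}$, and then in $e\in E$ at scale $\eta$. Interpolation is bounded in the uniform norm, so the total error is $O(\varepsilon)$. These interpolants lie in a space of dimension $O(\varepsilon^{-\kappa_q})$.

Let $S\subset L^2(\Omega)$ be spanned by $\hat L$ and, for each factor of $\hat\pi^1$, by the functions

$$\hat f_j\,\hat\ell_j'(u_j,h),\qquad A_1\,\hat\ell_j'(u_j,h),\qquad A_2(u_j,h).$$

Here the pilots and parents are those of $G^1$, and $A_1,A_2$ range over the two interpolation spaces. Then $\dim S\le C\varepsilon^{-\kappa}$. By (7),

$$\operatorname{dist}(L-\hat L,S)\le C\varepsilon\qquad\text{if }G^1\text{ is true}. \tag{9}$$

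**Lemma 4.** If $G^0$ is true, then $\|F\|\le C\varepsilon$.

*Proof.* By (5), $\pi/\hat\pi^0=1+(L-\hat L)+O(r^2)$, so it suffices to bound $\Phi(L-\hat L)$.

For Type B, $L-\hat L$ is a function of $(y,w)$ plus a function of $(u,w)$, and $\Phi$ annihilates it.

For Type A, (7) gives

$$L-\hat L=a(y,w)+(\ell_i-\hat\ell_i)(u,w)+\tau(y,w)\,\hat\ell_i'(u,w)+O(\varepsilon),$$

where $\tau=\hat f_i-f_i=O(r)$. The image of the first three terms under $\Phi$ is

$$(I-\mathcal K_\eta*)\big(\ell_i-\hat\ell_i+\bar\tau\,\hat\ell_i'\big)=O(\eta^\gamma+r\eta^{\gamma-1})=O(\varepsilon).\qquad∎$$

**Lemma 5.** If $G^1$ is true and $\Delta\le\varepsilon$, then $\operatorname{dist}(F,\Phi S)\le C\varepsilon$ and $\|F\|\ge c\delta-C\varepsilon$.

*Proof.* Off $\mathcal B$ we have $|\pi-\hat\pi^0|\le Cr$, and on $\mathcal B$ we have $|\pi-\hat\pi^0|\le C|\mathsf d|$. Hence $g=(L-\hat L)1_{\Omega\setminus\mathcal B}$ satisfies

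$$\|g\|_\infty\le Cr,\qquad\|L-\hat L-g\|\le C\varepsilon,\qquad\|\pi/\hat\pi^0-1-g\|\le C\varepsilon. \tag{10}$$

In particular $\|F-\Phi g\|\le C\varepsilon$. Together with (9), this proves the first claim.

For the second claim, we construct a function $\tilde L$, belonging to $\mathcal N$ for each fixed $o$, such that

$$\hat L+g-\Phi g=\tilde L+O(\varepsilon)\quad\text{on }\Omega_0. \tag{11}$$

For Type B, the left side already has the form $a(y,w)+b(x,w)$.

For Type A, the definition of $\Phi$ gives

$$g-\Phi g=a(y,w)+b(u,w)+\tau(y,w)\,\hat\ell_i'(u,w),\qquad b=\mathcal K_\eta*\bar g .$$

Since $\hat\ell_i''\le-1/M$, the function $\hat\ell_i'(\cdot,w)$ is at distance at least $c$ from the constants. Hence $|\tau|\le Cr$. On $|u|\le B+2$ we also have $|b'|\le Cr/\eta$ and $|b''|\le Cr/\eta^2=o(1)$.

It follows that $\tilde\ell=\hat\ell_i+b$ is concave on this interval, with bounded second derivative. Taylor's theorem gives

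$$\tilde\ell(u+\tau,w)=\hat\ell_i(u,w)+b(u,w)+\tau\hat\ell_i'(u,w)+O(r^2/\eta).$$

By (3) and (8), relation (11) holds with $\tilde L=\hat a+a+\tilde\ell(x-\hat f_i+\tau,w)$. This function has the form (2).

For both types, $L-L_V$ is a function of $(y,w)$. We apply Lemma 2 for each $o$ and integrate, which gives $\|L-\tilde L\|\ge c\delta$ on the cube. By (10) and (11), $\|\Phi g\|\ge c\delta-C\varepsilon$. ∎

**The statistic.** Let $v_1,\dots,v_J$ be an orthonormal basis of $\Phi S$, so that $J\le C\varepsilon^{-\kappa}$. Define a vector $\xi$ of functions of $(Z,O)$ by

$$\xi_l=1_\Omega\,\Phi^*v_l/\hat\pi^0,$$

where $\Phi^*$ is the adjoint. Since $\mu(o)$ is a function of $w$, the mean $\theta=\mathbb E\xi$ has entries $\theta_l=\langle v_l,\mu F\rangle$.

If $G^0$ is true, Lemma 4 gives $|\theta|\le C\varepsilon$.

If $G^1$ is true, Lemma 5 provides $v\in\Phi S$ with $\|F-v\|\le C\varepsilon$. It is non-zero when $\delta/\varepsilon$ is large, and then

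$$|\theta|\ge\frac{\langle v,\mu F\rangle}{\|v\|}\ge\mu_0\|v\|-C\varepsilon\ge c\delta-C\varepsilon .$$

For every unit vector $\mathbf a$, we have $\mathbb E(\mathbf a^\top\xi)^2\le C\|\Phi^*\|^2\le C$. By (4), each block average of $\xi$ has covariance matrix at most $(C/T)I$. Let $U$ be the inner product of the averages over the second and third blocks. These are independent, so

$$\mathbb EU=|\theta|^2,\qquad \operatorname{Var}U\le C\Big(\frac J{T^2}+\frac{|\theta|^2}T\Big)\le C\big(\varepsilon^4+|\theta|^2\varepsilon^2\big).$$

Declare that $G^1$ beats $G^0$ if $U>C_2\varepsilon^2$. Given $\alpha_0>0$, Chebyshev's inequality lets us choose $C_2$ so that this has probability at most $\alpha_0$ when $G^0$ is true. It has probability at least $1-\alpha_0$ when $G^1$ is true and $\delta\ge C_3\varepsilon$, for a large enough $C_3$.

### B.6 Proof of Theorem 2

The number of candidate graphs depends only on $D$ and $K$. Choose $\alpha_0$ small enough for a union bound over all pairs that involve the true graph $G^*$. Then, for large $T$, the following hold with probability at least $1-\alpha$:

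- No graph beats $G^*$.
- $G^*$ beats every graph that does not contain it.

On this event, $G^*$ is the unique unbeaten graph with the fewest edges. The condition $\delta\ge C_3\varepsilon$ holds when $T\ge C_\alpha\delta^{-2-\kappa/2}$. ∎

## C Lower Bounds

We prove Theorem 3. The reference law $P_0$ is standard Gaussian white noise. Its graph is empty, so it belongs to $\mathcal M(\delta)$ when $M$ is large.

Each alternative changes the equation of a single node. Its parents $W_t$ are taken from distinct other series, at lag zero or one. This is possible because $D\ge k+m+1$. We also reveal the lagged parents at time zero, which can only help a decision rule. The likelihood ratio against $P_0$ is then a product of $T$ i.i.d. factors.

Index the alternatives by a sequence $\sigma=(\sigma_j)$ of independent random variables, and let $\tilde\sigma$ be an independent copy. Let $R_\sigma$ be the one-step likelihood ratio, and put $\Xi=\mathbb E_0[R_\sigma R_{\tilde\sigma}]-1$. Suppose that changing $(\sigma_j,\tilde\sigma_j)$ changes $\Xi$ by at most $d_j$. By McDiarmid's bound on the moment generating function, the mixture $\bar P$ of the alternatives satisfies

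$$1+\chi^2(\bar P,P_0)=\mathbb E(1+\Xi)^T\le\exp\Big(T\,\mathbb E\Xi+\frac{T^2}8\sum_jd_j^2\Big). \tag{12}$$

When the exponent is small enough, $\bar P$ is within $0.1$ of $P_0$ in total variation. No rule can then separate them with both errors below $0.4$.

### C.1 The cost of the mechanisms

Let $d=k+m$, and let $a$ be a large constant multiple of $\delta$. Node 2 receives $k$ instantaneous parents, including node 1, and $m$ lagged parents.

Choose a smooth $\chi\ge0$ supported in $[-3/4,3/4]^d$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. It equals one on $[-1/4,1/4]^d$.

Fix an even integer $n_0>2+\kappa_f$. The Gauss–Hermite quadrature law with $n_0$ nodes has finite support, has no atom at zero, and shares its first $n_0$ moments with $N(0,1)$. Draw all entries of $\sigma_j=(\sigma_{j1},\sigma_{j2})$ independently from this law. For $\rho>0$, put

$$\xi_\sigma(w)=\sum_j\chi(w/\rho-j)\big(\sigma_{j1}\cos\vartheta(w)+\sigma_{j2}\sin\vartheta(w)\big),\qquad \vartheta(w)=\frac{4\pi}\rho\sum_{l=1}^dw_l .$$

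The alternative is

$$X_t^2=a\,\xi_\sigma(W_t)+N_t^2,\qquad N_t^2\sim N(0,1-a^2).$$

**Membership in the class.** We have $\|a\xi_\sigma\|_\beta\le Ca\rho^{-\beta}$. This is at most $B$ when $\rho$ is a suitable multiple of $a^{1/\beta}$.

On each core $\rho(j+[-1/4,1/4]^d)$, the function $\xi_\sigma$ is a sinusoid of amplitude at least $c$ that completes one period in every coordinate. By compactness in the phase, its root mean square distance from monotone functions along any coordinate line in the core is at least $c$. The cores fill a fixed fraction of the cube, so every instantaneous edge has strength at least $ca$.

The only term of $\log p_2$ that couples $x_2$ to the parents is $x_2\,a\xi_\sigma/(1-a^2)$. Constants are monotone, so the lagged edges also have strength at least $ca$. Thus all alternatives lie in $\mathcal M(\delta)$.

**The mixture.** Let $\mathsf h_n$ be the orthonormal Hermite polynomials. Mehler's formula gives $R_\sigma=\sum_{n\ge0}a^n\mathsf h_n(\xi_\sigma(W))\mathsf h_n(X^2)$. Writing $\nu$ for the law of $W$,

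$$\Xi=\sum_{n\ge1}a^{2n}\int\mathsf h_n(\xi_\sigma)\,\mathsf h_n(\xi_{\tilde\sigma})\,d\nu .$$

The functions $\xi_\sigma$ are uniformly bounded. By Cramér's inequality $|\mathsf h_n(z)|\le Ce^{z^2/4}$, the integrands are bounded uniformly in $n$.

For each $w$, the squares of the coefficients of the $\sigma_{jl}$ in $\xi_\sigma(w)$ sum to one. So $\xi_\sigma(w)$ shares its first $n_0$ moments with $N(0,1)$. The terms with $n\le n_0$ therefore have mean zero, and $\mathbb E\Xi\le Ca^{2n_0}$.

We may take $d_j=Ca^2\nu(\operatorname{supp}\chi(\cdot/\rho-j))$. These numbers are summable, so (12) extends to the countable index set by a limit. Moreover,

$$\sum_jd_j^2\le Ca^4\rho^d\le Ca^{4+\kappa_f}.$$

The exponent in (12) is thus small when $T\le c\delta^{-2-\kappa_f/2}$. This proves the claim about the empty graph.

Exchanging nodes 1 and 2 preserves $P_0$ and reverses the edge between them. The two resulting mixtures are within $0.2$ of each other in total variation. This proves the claim about orientation.

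### C.2 The cost of the noise

Give node 1 a zero mechanism and $m\ge1$ lagged parents. Again let $a$ be a large constant multiple of $\delta$.

Pack $[-1,1]^{1+m}$ with $J\asymp a^{-\kappa_q}$ disjoint boxes, of side $a^{1/\gamma}$ in $e$ and $a^{1/s}$ in each lagged coordinate. Fix a non-zero smooth compactly supported function of one variable with zero integral and zero first moment. Let $\psi_j$ be the product of rescaled copies of it supported in box $j$. With independent uniform signs $\sigma_j$ and the standard Gaussian density $\varphi$, put

$$q_\sigma(e\mid w)=\varphi(e)+a\Psi_\sigma(e,w),\qquad\Psi_\sigma=\sum_j\sigma_j\psi_j .$$

For small $a$, this is a centred density whose two Hölder norms are bounded independently of $a$. The perturbation and its first two derivatives in $e$ are $O(a^{1-2/\gamma})=o(1)$. So Assumptions 3 and 4 hold for large $M$.

For each lagged parent $y$, the function $\Psi_\sigma$ is orthogonal to all functions that omit $e$ and to all functions that omit $y$. Also $\|\Psi_\sigma\|\asymp1$ and

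$$\langle\log q_\sigma,\Psi_\sigma\rangle=a\int\Psi_\sigma^2/\varphi+O(a^2)\ge ca .$$

Every edge therefore has strength at least $ca\ge\delta$.

Finally,

$$\Xi=a^2\sum_j\sigma_j\tilde\sigma_j\iint\psi_j^2/\varphi\;de\,d\nu .$$

Hence $\mathbb E\Xi=0$ and $\sum_jd_j^2\le Ca^4/J\le Ca^{4+\kappa_q}$. The second part of Theorem 3 follows from (12). ∎

## D Role of the Assumptions

### D.1 Proof of Theorem 4

Take $B=1$ and $\varphi(e)\propto\exp(-\sqrt{1+e^2})$. Let $f=af_0$, where $f_0$ is smooth, non-zero and supported in $(-1,1)$. The constant $a>0$ is small and does not depend on $T$.

**A mixture that looks like white noise.** Put

$$\Gamma(x,e)=\frac{\varphi(e+f(x))}{\varphi(e)}-1 .$$

All derivatives of $\log\varphi$ of positive order are bounded. So $\Gamma$ and each of its partial derivatives are uniformly $O(a)$. Also, $\Gamma$ vanishes for $|x|\ge1$, and $\int\Gamma(x,e)\varphi(e)\,de=0$.

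Expand $\Gamma$ in a real Fourier series in $x\in[-2,2]$. Multiply each basis function by a smooth cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$, and subtract its mean under $\varphi$. This gives

$$\Gamma(x,e)=\Gamma_0(e)+\sum_{n\ge1}A_n(x)\Gamma_n(e).$$

All these functions are smooth and have mean zero under $\varphi$. They satisfy $\|A_n\|_{C^2}\le Cn^2$ and $\|\Gamma_n\|_{C^2}\le Ca(1+n)^{-4}$.

Draw a label $(n,\sigma)$, where $n\ge1$ has probability $\omega_n\propto n^{-2}$ and $\sigma$ is an independent uniform sign. Give $N^1$ and $N^2$ the densities $\varphi(1+v_1)$ and $\varphi(1+v_2)$, where

$$v_1=\sigma\sqrt a\,n^{-2}A_n,\qquad v_2=\Gamma_0+\frac{\sigma n^2\Gamma_n}{\sqrt a\,\omega_n}.$$

Both perturbations are $O(\sqrt a)$ in $C^2$, uniformly in the label. For small $a$ and large $M$, these densities and their convex combinations are bounded by $M$ and satisfy Assumption 4.

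Averaged over the label, $(N^1,N^2)$ has density

$$\varphi(x)\varphi(e)\big(1+\Gamma(x,e)\big)=\varphi(x)\,\varphi(e+f(x)).$$

So $(X^1,X^2)$ has density $\varphi\otimes\varphi$.

**Hiding the label in the history.** Let the $X_t^3$ be i.i.d. with density $\varphi$. Partition $\mathbb R$ into intervals of length $\rho<1$, and assign an independent label to each. At time $t$, use the label of the interval containing $X_{t-1}^3$. Near the endpoints, on a fraction $\rho$ of each interval, interpolate smoothly between the neighbouring densities by convex combinations. Every assignment of labels gives a model of the kind in the theorem.

With probability at least $1-CT^2\rho$, the values $X_0^3,\dots,X_{T-1}^3$ fall in distinct intervals and avoid the interpolation zones. Given any such values, the labels in use are independent. The mixture over assignments is therefore within $CT^2\rho$ of white noise with density $\varphi$, in total variation.

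The same holds for the mirror images. Letting $\rho\to0$ proves the theorem. ∎

### D.2 Proof of Proposition 1

Let every noise variable have log-density

$$\ell(e)=\text{const}-\sqrt{1+e^2}+\cos2\pi e .$$

This density is even and has exponential tails. All derivatives of $\ell$ of positive order are bounded. The function $\ell''$ is analytic and changes sign in $[-1,1]$. So its zeros are isolated, and $\ell'$ is non-monotone on $[-1,1]$.

Consider the model whose only edge is given by $X_t^2=a\ell'(X_t^1)+N_t^2$. The strength of this edge is a positive multiple of $a$, so we take $a\asymp\delta$. The one-step log-likelihood ratio between this model and its mirror image is

$$\ell(x)+\ell\big(y-a\ell'(x)\big)-\ell(y)-\ell\big(x-a\ell'(y)\big).$$

The first-order terms in $a$ cancel, so this is $O(a^2)$ uniformly in $(x,y)$. The squared Hellinger distance between the laws of $T$ observations is therefore at most $CTa^4$. Both errors can be below $0.4$ only if $T\ge c\delta^{-4}$. ∎
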